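# Sigma Flows Are Universal up to the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigma flow of Cassel, Boll, Petra, Albers and Schnörr labels data by a harmonic map heat flow into the probability simplex, with a domain metric that is learned. We determine which input-output maps it can approximate. On every closed connected manifold of dimension at least two, a continuous operator on a compact class of inputs is a uniform limit of sigma flows if and only if it obeys a convex hull condition imposed by the maximum principle. This holds for every number of labels, α-connection, mass and integration time. The metric may be predicted from arbitrarily small neighborhoods and kept arbitrarily close to a fixed metric in $C^{1/2}$. The exponent $1/2$ is sharp.

On inputs in which every label occurs, sigma flows therefore approach the Bayes risk of any labeling problem and approximate any distribution of labelings from noise. In the linear case, heat propagators of time-variant metrics are strongly dense in the Markov operators.

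## 1 Introduction

### 1.1 Overview, Motivation

The *sigma flow* [CBP+24] evolves a map from a closed manifold $M$ into the open probability simplex, and the final state is rounded to a labeling of $M$. Apart from one mass parameter $m$, its only trainable part is the operator that computes the metric $h_t$ of $M$ from the current state. It has no hidden channels and no trainable layers that mix the labels.

Cassel et al. found experimentally that this model is very expressive. In [CBP+24, Section 6.2] they ask how rich the parametrization of $h_t$ must be to handle classes of real images, and they propose generative extensions. Both issues depend on a prior question: *which maps from inputs to outputs can be represented by learning a metric alone?*

Two kinds of restrictions suggest themselves.

1. Diffusion averages. For $m=0$, the output $F(P)$ of an input $P$ must satisfy
$$F(P)(x)\in\operatorname{co}P(M)\qquad\text{for all }x\in M,\tag{1.1}$$
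where the convex hull refers to the α-geodesics of the simplex.
2. Classical diffusion filters obey many further laws. They conserve means, dissipate energies and satisfy regularity estimates.

The *goal of this paper* is to show that only the first restriction is real, even for metrics that hardly differ from a fixed one.

### 1.2 Related Work

#### 1.2.1 PDE-Based Image Analysis

Scale-space theory derives diffusion equations from axioms that include a comparison principle [AGLM93]. Anisotropic diffusion in divergence form preserves the mean gray value and has many Lyapunov functionals [Wei98]. The Laplace-Beltrami operator differs from it by a scalar prefactor, the warp factor of [CBP+24, Section 3.3]. That factor is decisive here (Remark 6.2). The necessity part of our theorem is a form of Weinberger's invariant region principle [Wbg75].

#### 1.2.2 Parabolic Equations and Control

It is known that coefficients oscillating in space and time can produce a drift. Chen and Safonov [CS17] showed by homogenization that Hölder estimates fail for $\rho\,\partial_tu=\operatorname{div}(a\nabla u)$ when $\rho$ depends on both variables. Huang and Kumagai [HK16] constructed ballistic walks among time-dependent conductances. Section 3 builds on this mechanism, using oscillations in the spirit of [Nas54, SL91].

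Composing limits of fast controlled motions is a standard method of geometric control [AS05, AC09]. It has been applied to heat equations with a controlled potential [DPU24] and, through diffeomorphisms, to Schrödinger equations [BP24]. In those works the control enters through lower-order terms. Here it is the metric, and one local feedback law must serve a whole class of inputs.

#### 1.2.3 Machine Learning

Universality or interpolation theorems are known for neural ODEs [LLS23], transformer dynamics [GRR24] and neural flows on function spaces [CHT26]. These models contain trainable affine maps acting on the values of the state, which sigma flows lack. Optimal control of binary assignment flows on graphs is studied in [FS26]. We know of no earlier characterization of the operators that a learned metric can approximate.

### 1.3 Contribution and Organization

The main result is Theorem 5.1, which describes the closure of the set of sigma flow maps exactly.

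- **Section 2** introduces projective coordinates, the admissible metrics and the version of (1.1) for $m>0$.
- **Section 3** shows that small oscillations of the metric simulate any feedback drift.
- **Section 4** uses drifts to realize attention layers and to store data.
- **Section 5** proves the main theorem, its consequences for learning, and a version for convolutional metric predictors.
- **Section 6** shows that the exponent $1/2$ and the other ingredients are necessary.
- **Section 7** concludes.

## 2 Information Geometry and Sigma Flows

### 2.1 Basic Notation

Let $(M,h_0)$ be a closed connected Riemannian manifold of dimension $d\ge2$. The symbols $\nabla$, $\operatorname{div}$, $\Delta$, $\langle\cdot,\cdot\rangle$ and all integrals refer to $h_0$. We encode a metric $h$ by the self-adjoint endomorphism field $A$ with $\langle du,dv\rangle_h=\langle A\nabla u,\nabla v\rangle$. Then
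$$\Delta_hu=\operatorname{div}(A\nabla u)+\langle A\nabla\log\rho,\nabla u\rangle,\qquad \rho=(\det A)^{-1/2}.\tag{2.1}$$
The norm $\|A\|_{C^\gamma}$ is the supremum of the operator norm plus a Hölder seminorm in a fixed finite atlas.

We fix a number of labels $c\ge2$, a parameter $\alpha\in\mathbb R$ and a mass $m\ge0$, and we put $\beta=(1-\alpha)/2$.

### 2.2 Projective Geometry of the Probability Simplex

A point $p=(p_0,\dots,p_{c-1})$ of the open simplex has coordinates $\theta^i=\log(p_i/p_0)$, $1\le i<c$. By *sigma flow* we mean the entropic sigma-α flow of [CBP+24, Section 4.6],
$$\partial_t\theta^i=\Delta_{h_t}\theta^i+\beta\big(|d\log p_i|_{h_t}^2-|d\log p_0|_{h_t}^2\big)+m^2\theta^i.\tag{2.2}$$
The α-representation of information geometry [AN00] suggests the coordinates
$$w^i=\big(e^{\beta\theta^i}-1\big)/\beta,$$
with $w^i=\theta^i$ if $\beta=0$. They range over a product $\Omega$ of open intervals. A *box* is a product of compact intervals in $\Omega$.

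Let $\Phi_t:\Omega\to\Omega$ be the map $\theta\mapsto e^{m^2t}\theta$. It is the flow of the vector field $f^i=m^2\theta^ie^{\beta\theta^i}$, and it acts monotonically on each coordinate.

**Proposition 2.1 (sigma flow in projective coordinates).** *Equation (2.2) is equivalent to*
$$\partial_tw=\Delta_{h_t}w+2\beta\langle d\log p_0,dw\rangle_{h_t}+f(w).\tag{2.3}$$

*Proof.* Since $\log p_i=\theta^i+\log p_0$, the bracket in (2.2) equals $|d\theta^i|_h^2+2\langle d\log p_0,d\theta^i\rangle_h$. Multiply by $e^{\beta\theta^i}$ and use $\Delta_hw^i=e^{\beta\theta^i}(\Delta_h\theta^i+\beta|d\theta^i|_h^2)$. ∎

Our state space is $X=C^\infty(M,\Omega)$ with its usual metrizable topology. We write $p$ for the probability vector of a state $w$.

Convex combinations and hulls are always taken in $\Omega$. For $\alpha=-1,0,1$ this gives the convex hull of probability vectors, the Fisher-Rao convex hull and the convex hull of logits, respectively.

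### 2.3 Admissible Metrics

Fix $\eta\in(0,1)$ and $r_0>0$, both arbitrarily small.

**Definition 2.2 (local feedback, admissibility).** A *local feedback* of duration $T$ assigns to $t\in[0,T]$ and $w\in X$ a tensor field
$$x\mapsto H\Big(t,x,\int_MK(x,y)\,p(y)\,dy\Big).\tag{2.4}$$
Here $K$ is a smooth matrix-valued kernel that vanishes for $\operatorname{dist}(x,y)>r_0$, and $H$ is smooth apart from finitely many jumps in $t$. A local feedback $A$ with self-adjoint values is *admissible* if
$$\|A(t,w)-I\|_{C^{1/2}}\le\eta\qquad\text{for all }t\text{ and }w.\tag{2.5}$$
We write $\Sigma_A(P)$ for the final state of (2.3) with $w_0=P$ and $h_t$ given by $A(t,w_t)$, whenever this solution exists.

Thus the metric is computed by one linear filter bank followed by a pointwise map. Since $p$ is bounded, a local feedback is bounded in every $C^k(M)$, uniformly in $t$ and $w$. Condition (2.5) implies the uniform positive definiteness required in [CBP+24].

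### 2.4 The Maximum Principle

**Definition 2.3 (iterated hull).** For compact $Z\subset\Omega$, let $\mathcal H_T(Z)$ be the closure of the union of the sets
$$\operatorname{co}\Phi_{\tau_k}\operatorname{co}\cdots\Phi_{\tau_2}\operatorname{co}\Phi_{\tau_1}\operatorname{co}Z,\qquad \tau_i>0,\quad\tau_1+\dots+\tau_k=T.\tag{2.6}$$

These sets lie in a common box and grow when the partition of $[0,T]$ is refined. If $m=0$ or $T=0$, then $\mathcal H_T(Z)=\operatorname{co}Z$. If $\alpha=1$, then $\mathcal H_T(Z)=e^{m^2T}\operatorname{co}Z$.

**Proposition 2.4 (maximum principle).** *Every smooth solution of (2.3), for any smooth family of metrics, satisfies $w_T(M)\subset\mathcal H_T(w_0(M))$.*

*Proof.* Along the solution, (2.3) reads $\partial_tw=L_tw+f(w)$, where $L_t$ is a scalar linear elliptic operator without zeroth-order term. Let $\tau=T/k$. For $s\in[t,t+\tau]$ put $v_s=\Phi_{t+\tau-s}(w_s)$.

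Since $D\Phi_\sigma\, f=f\circ\Phi_\sigma$ and $D^2\Phi_\sigma=O(\sigma)$, the chain rule gives $\partial_sv=L_sv+O(\tau)$. Apply the scalar maximum principle to linear functionals of $v$. It shows that $w_{t+\tau}(M)$ lies within $C\tau^2$ of $\operatorname{co}\Phi_\tau(w_t(M))$.

On a fixed box, $\Phi_\tau$ has Lipschitz constant at most $1+C\tau$. After $k$ steps, $w_T(M)$ therefore lies within $O(\tau)$ of a set (2.6). Let $k\to\infty$. ∎

## 3 Oscillating Metrics and Drift

### 3.1 Stability

One lemma will justify our passages to the limit. Consider systems
$$\partial_tw=\mathcal V(t,w):=\nu\big(\operatorname{div}(A\nabla w)+\mathcal N\big)+\langle b,\nabla w\rangle,\qquad \nu\in[0,1].\tag{3.1}$$
Here $A$, $b$ and $\mathcal N$ are smooth fields on $M$ that depend continuously on $(t,w)\in[0,T]\times X$, apart from finitely many jumps in $t$. Call $\mathcal U\subset X$ *moderate* if it is bounded in $C^1$ and its elements take values in one box.

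**Definition 3.1 (tame family).** A family of systems (3.1) is *tame* if, for every moderate $\mathcal U$ and $k\ge1$, there is $C$ such that all members satisfy, for all $t$ and all $w,w'\in\mathcal U$,
$$A\succeq C^{-1}I,\qquad\|A\|_{C^k}+\|b\|_{C^k}\le C,\qquad\|\mathcal N\|_{H^{k-1}}\le C(1+\|w\|_{H^k}),\tag{3.2}$$
$$\begin{aligned}\|A(w)-A(w')\|_{C^1}+\|b(w)-b(w')\|_{C^0}&\le C\|w-w'\|_{L^2},\\ \|\mathcal N(w)-\mathcal N(w')\|_{L^2}&\le C\|w-w'\|_{H^1}.\end{aligned}\tag{3.3}$$

The sigma flow of an admissible $A$ is tame, with $\nu=1$, $b=0$ and
$$\mathcal N=\langle A\nabla(\log\rho+2\beta\log p_0),\nabla w\rangle+f(w).$$
The bounds on $A$ hold because the kernel is smooth. The Sobolev bound on $\mathcal N$ follows from Moser's estimates for products and compositions [Tay11, Ch. 13, §3].

**Lemma 3.2 (stability).**

(i) *A tame system has a unique maximal solution in $X$ for each initial state. It continues as long as it stays in a moderate set.*

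(ii) *Let $\mathcal V,\mathcal V_1,\mathcal V_2,\dots$ be a tame family such that, for each fixed $w\in X$ and each $t$,*
$$\int_0^t\mathcal V_n(s,w)\,ds\to\int_0^t\mathcal V(s,w)\,ds\quad\text{in }L^2.\tag{3.4}$$
*Suppose that the solution $w$ for $\mathcal V$ starting at $P$ exists on $[0,T]$, and let $P_n\to P$. Then the solutions $w^n$ for $\mathcal V_n$ starting at $P_n$ exist on $[0,T]$ for large $n$ and converge to $w$ in $C([0,T],X)$.*

In particular, solution maps are continuous on open domains, and the convergence in (ii) is uniform on compact sets of initial states.

*Proof.* Let $k$ be even and $\|w\|_{H^k}=\|(1-\Delta)^{k/2}w\|_{L^2}$. In a moderate set, integration by parts and (3.2) give
$$\begin{aligned}\frac d{dt}\|w\|_{H^k}^2&\le\nu\Big(-C^{-1}\|w\|_{H^{k+1}}^2+C\|w\|_{H^{k+1}}(1+\|w\|_{H^k})\Big)+C\|w\|_{H^k}^2\\&\le C'(1+\|w\|_{H^k}^2).\end{aligned}$$
Hence $w$, and by the equation also $\partial_tw$, is bounded in every $C^k$, uniformly over the family.

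The same estimate holds for Galerkin approximations by eigenfunctions of $\Delta$. For $k>d/2+3$ it keeps them in a moderate set for a uniform time. The Arzelà-Ascoli theorem then yields a local solution, and the bounds yield the continuation criterion.

By (3.3), the difference $u$ of two smooth solutions satisfies
$$\frac d{dt}\|u\|_{L^2}^2\le\nu\big(-C^{-1}\|\nabla u\|_{L^2}^2+C\|u\|_{H^1}\|u\|_{L^2}\big)+C\|u\|_{L^2}^2\le C'\|u\|_{L^2}^2.$$
This gives uniqueness and proves (i).

For (ii), choose $\delta_0$ so that the closed $\delta_0$-neighborhood of the trajectory $w$ in $C^1$ is moderate. Stop $w^n$ at the first time $T_n$ with $\|w^n_t-w_t\|_{C^1}=\delta_0$, or at $T_n=T$ if there is none. Along a subsequence, $T_n\to T_*$ and the stopped paths converge in $C([0,T],X)$ to a path $w^*$.

On moderate sets that are bounded in $C^2$, the maps $\mathcal V_n(t,\cdot)$ are uniformly Lipschitz from $H^2$ to $L^2$. Approximating $w^*$ by step functions in time and using (3.4), we see that $w^*$ solves the limit system on $[0,T_*]$. By uniqueness, $w^*=w$ there.

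So $\|w^n_{T_n}-w_{T_n}\|_{C^1}\to0$, which forces $T_n=T$ for large $n$. The argument applies to every subsequence. ∎

### 3.2 Every Drift Is a Limit of Metrics

The term $A\nabla\log\rho$ in (2.1) is nonlinear in $A$. Its average need not vanish when anisotropy and volume oscillate a quarter period apart.

**Proposition 3.3 (drift from oscillation).** *Let $\mathcal K\subset X$ be compact, and let $b$ be a local feedback with values in vector fields. Suppose that*
$$\partial_tw=\Delta w+\langle2\beta\nabla\log p_0+b,\nabla w\rangle+f(w)\tag{3.5}$$
*is solvable on $[0,T]$ for all initial states in $\mathcal K$. Then its time-$T$ map is a uniform limit on $\mathcal K$ of maps $\Sigma_A$, with $A$ admissible of duration $T$.*

*Proof.* *Step 1: construction.* Choose an immersion $(\xi_1,\dots,\xi_L):M\to\mathbb R^L$ and put
$$\zeta_l=\nabla\xi_l,\qquad \mathsf G=\sum_l\zeta_l\otimes\zeta_l,\qquad\zeta_l^*=\mathsf G^{-1}\zeta_l,$$
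where $(u\otimes v)z=\langle v,z\rangle u$. Define trace-free self-adjoint fields
$$U_l=-\frac4{(d+2)(d-1)}\Big(b\otimes\zeta_l^*+\zeta_l^*\otimes b-\frac2d\langle b,\zeta_l^*\rangle I\Big).$$
Since $\sum_l\zeta_l^*\otimes\zeta_l=I$ and $d+1-2/d=(d+2)(d-1)/d$, we have
$$\sum_lU_l\zeta_l=-\frac4d\,b.\tag{3.6}$$
For $N\in\mathbb N$ and $\vartheta$ in the torus $\mathbb T^{NL}$, set
$$Y(\vartheta)=N^{-1/2}\sum_{k=1}^N\sum_{l=1}^L2^{-k}\big(U_l\cos\vartheta_{kl}+I\sin\vartheta_{kl}\big).$$
Fix rationally independent numbers $\varpi_{kl}$. For $\delta\in(0,1]$ and $\omega>0$, define
$$A=I+\delta Y(\vartheta),\qquad\vartheta_{kl}=\delta^{-2}4^k\xi_l(x)+\omega\varpi_{kl}t.\tag{3.7}$$
This is a local feedback with the same kernel as $b$.

*Step 2: admissibility.* Put $a_k=\delta2^{-k}$. The terms of $A-I$ with index $k$ are bounded by $CN^{-1/2}a_k$, and their gradients by $CN^{-1/2}a_k^{-1}$. Here $C$ depends only on $C^1$ bounds for the $U_l$ and $\xi_l$, which are uniform in $t$ and $w$.

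For every distance $\ell>0$, summing two geometric series gives $\sum_k\min(a_k,\ell/a_k)\le C\ell^{1/2}$. Hence $\|A-I\|_{C^{1/2}}\le CN^{-1/2}$ for all $\delta$ and $\omega$. Fix $N$ so large that (2.5) holds and $|Y|\le\eta$.

*Step 3: averaging.* For fixed $\delta$, the sigma flows of (3.7) form a tame family in $\omega$. By Weyl's equidistribution theorem, (3.4) holds as $\omega\to\infty$, and the limit system is the average over $\vartheta$. Denote this average by $\mathbb E$. Since $\mathbb EA=I$, the limit system is (3.5) with $b$ replaced by
$$b_\delta=\mathbb E\,[A\nabla\log\rho].$$

Write $\log\rho=\delta v$. The function $v$ is smooth up to $\delta=0$, where it equals $-\frac12\operatorname{tr}Y$. The gradient splits as $\nabla=\nabla'+\delta^{-2}D$, where $\nabla'$ is taken at fixed $\vartheta$ and $D=\sum_{k,l}4^k\zeta_l\,\partial_{\vartheta_{kl}}$. Since $\mathbb E[Dv]=0$,
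$$b_\delta=\mathbb E\big[\delta A\nabla'v+Y\,Dv\big].$$
This expression contains no fast phases and is smooth in $\delta\in[0,1]$. The averaged systems therefore form a tame family in $\delta$.

Finally, $D\operatorname{tr}Y=dN^{-1/2}\sum_{k,l}2^k\cos\vartheta_{kl}\,\zeta_l$. Together with (3.6) this gives
$$b_0=-\frac12\mathbb E[Y\,D\operatorname{tr}Y]=-\frac d4\sum_lU_l\zeta_l=b.$$
Apply Lemma 3.2 twice, first choosing $\delta$ small and then $\omega$ large. ∎

## 4 Attention and Memory by Diffusion

### 4.1 Realizable Operators

**Definition 4.1 (realizable operator).** Let $\mathcal K\subset X$ be compact. A continuous map $G:\mathcal K\to X$ is *realizable in time $T\ge0$* if it is a uniform limit on $\mathcal K$, in the topology of $X$, of maps $\Sigma_A$ with admissible $A$ whose durations tend to $T$.

Realizability passes to uniform limits when the times converge. It also passes to compositions, and the times add. Indeed, let $G'$ be realizable on $G(\mathcal K)$. First choose an approximant of $G'$. By Lemma 3.2 it is defined and continuous near $G(\mathcal K)$. Then approximate $G$ closely enough, and concatenate the two feedbacks by stacking their kernels.

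**Lemma 4.2 (transport).** *Let $b$ be a local feedback such that $\partial_sw=\langle b,\nabla w\rangle$ is solvable on $[0,1]$ for all initial states in $\mathcal K$. Then its time-one map is realizable in time $0$. In particular, so is $P\mapsto P\circ\phi$ for every diffeomorphism $\phi$ isotopic to the identity.*

*Proof.* Use the drift $\tau^{-1}b(t/\tau,\cdot)$ in (3.5) on $[0,\tau]$. In the time variable $s=t/\tau$, this is a tame family (3.1) with $\nu=\tau$. Apply Lemma 3.2 as $\tau\to0$, and then Proposition 3.3.

For an isotopy $\phi_s$, the path $P\circ\phi_s$ solves the transport equation with $b=(d\phi_s)^{-1}\partial_s\phi_s$. ∎

Let $R_t:X\to X$ be the solution map of $\partial_tw=\Delta w+f(w)$. These are decoupled scalar equations. Their solutions are trapped between spatially constant ones and therefore exist for all times.

**Lemma 4.3 (semilinear heat flow).**

(i) *For $t>0$, the map $R_t$ is realizable on every compact set by feedbacks of duration exactly $t$.*

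(ii) *If $u_n,v_n\in X$ take values in one box and $u_n-v_n\to0$ weakly-$*$ in $L^\infty$, then $R_tu_n-R_tv_n\to0$ in $C^\infty$ for each $t>0$.*

*Proof.* (i) Let $J_\sigma$ be a mollifier with nonnegative kernel, built from convolutions in charts. It is bounded on $C^1$ and on every $H^k$, uniformly in $\sigma$. For small $\sigma$,
$$b=-2\beta\nabla\log(\sigma+J_\sigma p_0)$$
is a local feedback, with features $J_\sigma p_0$ and $\langle\zeta_l,\nabla J_\sigma p_0\rangle$. Count $\langle b,\nabla w\rangle$ as part of $\mathcal N$. By Moser's estimates the systems (3.5) then form a tame family in $\sigma$, and $\mathcal N\to f(w)$ for each fixed $w$. Apply Lemma 3.2 and Proposition 3.3.

(ii) By Duhamel's formula, $e_n(t)=\|R_tu_n-R_tv_n\|_\infty$ satisfies
$$e_n(t)\le\|e^{t\Delta}(u_n-v_n)\|_\infty+C\int_0^te_n(s)\,ds.$$
The first term is bounded and tends to zero for each $t>0$. Gronwall's inequality and dominated convergence give $e_n(t)\to0$. Interior parabolic estimates bound all derivatives at time $t$, so the convergence is smooth. ∎

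### 4.2 Attention Operators

For distinct points $y_1,\dots,y_n\in M$, write $\operatorname{ev}P=(P(y_1),\dots,P(y_n))$. An *attention operator* is a map
$$G(P)(x)=\sum_{j=1}^n\lambda_j(x,\operatorname{ev}P)\,P(y_j),\tag{4.1}$$
where the $\lambda_j\ge0$ are smooth on $M\times\Omega^n$ and sum to one.

**Proposition 4.4 (attention is realizable).** *Every attention operator is realizable in time $0$ on every compact set $\mathcal K$.*

The construction imitates halftone printing. Each small cell receives one stripe of each value $P(y_j)$. The cell reads these values at its margin and adjusts the widths of the stripes. Diffusion then averages them.

*Proof.* Let $\delta$ be small and less than $r_0$. The constants in $O(\delta)$ depend only on $G$ and $\mathcal K$.

*Step 1: cells.* Fine grids in charts provide finitely many disjoint closed coordinate cubes $Q\cong[0,1]^d$ with the following properties. Each has diameter at most $\delta$, and their complement has volume at most $\delta$. The normalized volume of each $Q$ has Lebesgue density in $[1-\delta,1+\delta]$.

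Fix a point $x_Q$ in each cube, and write $(x_1,x')$ for the cube coordinates. Choose disjoint closed intervals $I_1,\dots,I_n\subset(0,1)$ of positive length, and define the stripes $E_{Q,j}=I_j\times[0,1]^{d-1}\subset Q$.

*Step 2: distributing the samples.* Since $M$ is connected and $d\ge2$, an isotopy can carry any finite tuple of distinct points to any other such tuple [MV94]. Choose one that carries the centers of the stripes $E_{Q,j}$ to distinct points of the respective balls $B(y_j,\delta)$. Precede it by isotopies, supported in disjoint neighborhoods of the stripes, that contract each stripe towards its center.

We obtain $\phi$ isotopic to the identity with $\phi(E_{Q,j})\subset B(y_j,\delta)$. The map $P\mapsto P\circ\phi$ is realizable in time $0$, and
$$P\circ\phi=P(y_j)+O(\delta)\quad\text{on }E_{Q,j}.\tag{4.2}$$

*Step 3: changing the widths.* Choose a smooth $g_0>0$ on $[0,1]$ that equals $1$ near the endpoints and has integral $\delta$. Choose smooth $g_j\ge0$ supported in $I_j$ with integral $1-\delta$. For a probability vector $\mu\in\mathbb R^n$, put
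$$\gamma_\mu(u)=\int_0^u\Big(g_0+\sum_j\mu_jg_j\Big).$$
This diffeomorphism of $[0,1]$ is the identity near the endpoints, and $|\gamma_\mu(I_j)|\ge(1-\delta)\mu_j$.

Let $0\le\chi\le1$ be a cutoff that equals $1$ on $[\delta,1-\delta]^{d-1}$ and is supported in $(\delta/2,1-\delta/2)^{d-1}$. Define an isotopy of $Q$ by
$$\Gamma_{s,\mu}(x_1,x')=\big(x_1+s\chi(x')(\gamma_\mu(x_1)-x_1),\,x'\big),\qquad s\in[0,1].$$
Composition with $\Gamma_{s,\mu}^{-1}$ is transport by a vector field $b_{s,\mu}$ that is smooth in $(s,x,\mu)$. This field is supported in a fixed compact subset of the interior of $Q$, and it vanishes on the margin $\{x_2\le\delta/2\}$.

*Step 4: feedback.* Let $k_{Q,j}$ be a smooth probability density supported in the part of $E_{Q,j}$ that lies in the margin. For a state $w$, let $z_j^Q\in\Omega$ be the point with probability vector $\int k_{Q,j}\,p$. Use the drift
$$b=b_{s,\mu^Q}\ \text{ on }Q,\qquad\mu^Q=\lambda(x_Q,z^Q),$$
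and $b=0$ outside the cubes.

This is a local feedback. Its kernels are $\chi_Q(x)k_{Q,j}(y)$, where the cutoff $\chi_Q$ is supported in $Q$ and equals $1$ on the support of the drift. Outside the compact set of feature values that occur below, we extend $\mu^Q$ as a smooth probability vector.

The margins do not move, so $z^Q$ stays constant during the transport. The feedback equation starting at $P\circ\phi$ is therefore solved on $Q$ by $P\circ\phi\circ\Gamma_{s,\mu^Q}^{-1}$. Let $G_\delta(P)$ be the final state. By Lemma 4.2, $G_\delta$ is realizable in time $0$.

*Step 5: averaging.* By (4.2), $\mu^Q=\lambda(x_Q,\operatorname{ev}P)+O(\delta)$. Moreover, $G_\delta(P)=P(y_j)+O(\delta)$ on the set $\gamma_{\mu^Q}(I_j)\times[\delta,1-\delta]^{d-1}$. These sets are disjoint, and their relative volumes in $Q$ are at least $\mu_j^Q-O(\delta)$. Since the $\mu^Q_j$ sum to one,
$$\frac1{\operatorname{vol}Q}\int_QG_\delta(P)=G(P)(x_Q)+O(\delta).$$

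Hence $G_\delta(P_\delta)-G(P_\delta)\to0$ weakly-$*$ as $\delta\to0$, for any choice of $P_\delta\in\mathcal K$. By Lemma 4.3, $R_t\circ G_\delta\to R_t\circ G$ uniformly on $\mathcal K$, so $R_t\circ G$ is realizable in time $t$. Let $t\to0$. ∎

### 4.3 Storing Data

Condition (2.5) does not allow diffusion to be switched off. To keep data for a prescribed time, we refresh them frequently. Choose a smooth partition of unity with $\psi_j=1$ near $y_j$, and put $\iota z=\sum_j\psi_jz_j$ for $z\in\Omega^n$. Then $\operatorname{ev}\circ\,\iota$ is the identity. We let $\Phi_t$ and $f$ act on each entry of $z$.

**Proposition 4.5 (memory).** *The map $\iota\circ\Phi_t\circ\operatorname{ev}$ is realizable in time $t$ on every compact set.*

*Proof.* The state $\iota z$ is constant near each $y_j$, so its Laplacian vanishes there. Taylor expansion in time gives
$$\operatorname{ev}(R_\tau\iota z)=z+\tau f(z)+O(\tau^2)=\Phi_\tau z+O(\tau^2),$$
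uniformly for $z$ in compact sets. For $\tau=t/k$, the first $k$ iterates of this map stay in a fixed compact set by the comparison principle. Summing the errors gives $(\operatorname{ev}\circ R_{t/k}\circ\iota)^k=\Phi_t+O(1/k)$. Therefore
$$(\iota\circ\operatorname{ev}\circ R_{t/k})^k\circ\iota\circ\operatorname{ev}\ \longrightarrow\ \iota\circ\Phi_t\circ\operatorname{ev}$$
uniformly on compact sets. Since $\iota\circ\operatorname{ev}$ is an attention operator, the left side is realizable in time $t$. ∎

## 5 Expressivity of the Sigma Flow Model

### 5.1 The Closure of the Model

**Theorem 5.1 (universality up to the maximum principle).** *Let $T>0$, let $\mathcal K\subset X$ be compact, and let $F:\mathcal K\to C(M,\Omega)$ be continuous. The following are equivalent.*

(a) *$F(P)(M)\subset\mathcal H_T(P(M))$ for every $P\in\mathcal K$.*

(b) *For all $\varepsilon>0$, $\eta\in(0,1)$ and $r_0>0$, there is an admissible $A$ of duration $T$, smooth in $t$, whose sigma flow exists on $[0,T]$ for all $P\in\mathcal K$ and satisfies*
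$$\sup_{P\in\mathcal K}\|\Sigma_A(P)-F(P)\|_\infty<\varepsilon.$$

(c) *For each $P\in\mathcal K$, the map $F(P)$ is a uniform limit of time-$T$ states of smooth solutions of (2.3) starting at $P$, with arbitrary smooth families of metrics.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Proposition 2.4. Assume (a).

*Step 1: finitely many candidate values.* A point of a set (2.6) with $Z=P(M)$ arises from finitely many values of $P$ by alternately forming convex combinations and applying the maps $\Phi_{\tau_i}$. Freezing the sample points, weights and times turns this recipe into a continuous function of $P$.

By (a), for each $(P,x)$ some recipe has a value within $\varepsilon$ of $F(P)(x)$. This persists near $(P,x)$, so finitely many recipes suffice for all of $\mathcal K\times M$.

The compact set $\mathcal K$ is equicontinuous, and its topology agrees with that of uniform convergence. So there is a finite set $E\subset M$ such that $P|_E=P'|_E$ implies $\|F(P)-F(P')\|_\infty<\varepsilon$. Add the recipes $P\mapsto\Phi_T(P(y))$ for $y\in E$.

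Pass to a common refinement of the time partitions by inserting trivial convex combinations. List the intermediate values of all recipes level by level. Make the lists equally long by repeating entries and adding sample points. All recipes then appear among the entries of
$$z(P)=\Lambda_k\Phi_{\tau_k}\Lambda_{k-1}\cdots\Phi_{\tau_1}\Lambda_0\operatorname{ev}P\in\Omega^n,$$
where the $\Lambda_i$ are row-stochastic $n\times n$ matrices and $\sum_i\tau_i=T$. By construction:

1. For each $(P,x)$ there is $j$ with $|z_j(P)-F(P)(x)|<\varepsilon$.
2. If $z(P)=z(P')$, then $\|F(P)-F(P')\|_\infty<\varepsilon$.

*Step 2: selecting a candidate.* Consider the compact subsets of $M\times\Omega^n$ given by
$$C_j=\big\{(x,z(P)):\ P\in\mathcal K,\ |z_j(P)-F(P)(x)|\ge2\varepsilon\big\}.$$
They have empty intersection. Indeed, given $(x,z(P))$, choose $j$ by property 1. Then property 2 shows that this point is not in $C_j$.

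Let $(\lambda_j)$ be a smooth partition of unity subordinate to the complements of the $C_j$, and put
$$G(P)(x)=\sum_j\lambda_j(x,z(P))\,z_j(P).$$
Then $\|G(P)-F(P)\|_\infty\le2\varepsilon$ on $\mathcal K$.

The map $G:X\to X$ is a composition of the attention operators $\iota\circ\Lambda_i\circ\operatorname{ev}$, the maps $\iota\circ\Phi_{\tau_i}\circ\operatorname{ev}$, and the attention operator with weights $\lambda_j$. By Propositions 4.4 and 4.5, it is realizable in time $T$ on every compact set.

*Step 3: exact duration and smoothness.* Define $G^\sigma$ like $G$, with $\tau_k$ replaced by $\tau_k-\sigma/2$. For small $\sigma>0$, continuity gives
$$\|G^\sigma(R_sP)-F(P)\|_\infty<3\varepsilon\qquad\text{for }P\in\mathcal K,\ 0\le s\le\sigma.$$
On the compact set of these states $R_sP$, approximate $G^\sigma$ by an admissible flow of some duration $T'\in(T-\sigma,T)$. Precede it by a sufficiently close approximant of $R_{T-T'}$ of duration exactly $T-T'$, as provided by Lemma 4.3. The result has duration $T$, and we can make its error less than $4\varepsilon$.

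Finally, mollify $H$ in $t$. This preserves the convex constraint (2.5), and by Lemma 3.2 it changes the final states arbitrarily little. Since $\varepsilon$ was arbitrary, (b) follows. ∎

**Remark 5.2 (neural networks).** On a flat torus, $H$ can be taken to be a perceptron with one hidden layer, with $\cos x_i$ and $\sin x_i$ as positional inputs. Such networks with activation $\tanh$ are dense in every $C^k$ on compact sets [Hor91]. Apply the theorem with $\eta/2$, and then Lemma 3.2.

### 5.2 Prediction and Generation of Labelings

Let $\mathcal L$ be the space of measurable labelings $M\to\{0,\dots,c-1\}$ modulo null sets, with distance $\operatorname{vol}\{L\ne L'\}$. A state is rounded by taking the most probable label at each point, with a fixed rule for ties. Label $i$ *occurs* in a state if, at some point, $p_i>p_j$ for all $j\ne i$.

**Corollary 5.3 (every labeling rule can be learned).** *Fix $T$, $\eta$ and $r_0$. Let $P$ be a random element of $X$ in which almost surely every label occurs, and let $\mathsf L:X\to\mathcal L$ be Borel. For every $\varepsilon>0$ there is an admissible $A$ of duration $T$ such that, with probability at least $1-\varepsilon$, the state $\Sigma_A(P)$ exists and its rounding is within $\varepsilon$ of $\mathsf L(P)$.*

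*Proof.* Both $\mathcal L$ and $M$ are separable. So a set of full probability splits into countably many Borel pieces with two properties. On piece $k$, the labeling $\mathsf L(P)$ is within $\varepsilon/2$ of a fixed $L_k$, and each label $i$ wins strictly at a fixed point $y_{k,i}$. Since $X$ is Polish, finitely many pieces contain compact subsets $\mathcal K_k$ of total probability at least $1-\varepsilon$.

For each $k$, choose disjoint compact sets $E_{k,i}\subset\{L_k=i\}$ that cover $M$ up to volume $\varepsilon/2$. Choose a continuous partition of unity with $\psi_{k,i}=1$ on $E_{k,i}$, and define
$$F(P)=\sum_i\psi_{k,i}\,\Phi_T(P(y_{k,i}))\qquad\text{for }P\in\mathcal K_k.$$
This map is continuous on $\bigcup_k\mathcal K_k$ and satisfies (a). The map $\Phi_T$ preserves the order of the probabilities. Hence label $i$ wins in $F(P)$ on $E_{k,i}$, with a margin that is uniform by compactness. Apply Theorem 5.1. ∎

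Two consequences follow for such inputs.

- *Prediction.* For any joint law of input and ground truth, the infimum of the expected mislabeled volume over admissible sigma flows equals the Bayes risk, that is, the infimum over all Borel predictors. Nonexistence of the flow may be counted as total failure.
- *Generation.* If the law of $P$ has no atoms, every Borel probability measure on $\mathcal L$ is its image under a Borel map (see [Kec95, Thm. 17.41]). Rounded sigma flows of the noise $P$ therefore approximate every distribution of labelings weakly.

The construction also gives a statement about the linear heat equation.

**Corollary 5.4 (heat propagators are dense).** *Let $\mathsf M$ be a positive linear operator on $C(M)$ with $\mathsf M1=1$. For all $T>0$ and $\eta\in(0,1)$, it is a strong limit of time-$T$ propagators of $\partial_tu=\Delta_{h_t}u$, for smooth state-independent metrics satisfying (2.5).*

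*Proof.* Take $c=2$, $\alpha=1$ and $m=0$. Along finer and finer partitions of unity, the operators $u\mapsto\sum_j(\mathsf M\psi_j)\,u(y_j)$ converge strongly to $\mathsf M$. After smoothing the weights by $e^{s\Delta}$, these are attention operators whose weights depend only on $x$.

Precede such an operator by the memory map of Proposition 4.5, and adjust the duration as in Step 3 above. Since $\beta=0$ and the vectors $\mu^Q$ are now constant, no stage depends on the state. We obtain approximation on any finite set of smooth functions. This suffices because all the operators are contractions of the separable space $C(M)$. ∎

### 5.3 Convolutional Metric Predictors

The networks trained in [CBP+24, Section 5.7] apply a convolution followed by a pixelwise map. On the flat torus $M=\mathbb R^d/2\pi\mathbb Z^d$, call a feedback *convolutional* if it has the form $H(t,(k*p)(x))$ with a smooth kernel $k$ of arbitrary support. Such a feedback has no positional input.

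**Theorem 5.5 (universality without positional input).** *Let $\mathcal K\subset X$ be compact and translation invariant. Assume that for each $P\in\mathcal K$ the probability $p_1$ attains its maximum at exactly one point. Let $F:\mathcal K\to C(M,\Omega)$ be continuous, commute with translations and satisfy (1.1). For all $\varepsilon>0$ and $\eta\in(0,1)$ there is a convolutional $A$ of duration less than $\varepsilon$, satisfying (2.5), with $\sup_{\mathcal K}\|\Sigma_A(P)-F(P)\|_\infty<\varepsilon$.*

*Proof.* Convolutional flows commute with translations. It therefore suffices to treat the compact set $\mathcal K_0$ of inputs whose maximum is at $0$.

A feedback is convolutional if it commutes with translations and depends smoothly on finitely many Fourier coefficients $\hat p(\kappa)$. Indeed, its value at $x$ is then a function of the features $\hat p(\kappa)e^{i\kappa\cdot x}$.

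*Step 1: drifts.* Call $w$ *nondegenerate* if $\partial_ew\not\equiv0$ for all $e\in\mathbb R^d\setminus\{0\}$. This condition is open, and it holds if $p_1$ has a unique maximum. It is preserved by $R_t$, by backward uniqueness for the heat equation with bounded potential [LM60], applied to $\partial_ew^i$.

Suppose that $b$ in Proposition 3.3 is convolutional and that the trajectories of (3.5) are nondegenerate. Take as $\xi_l$ the real and imaginary parts of the components of $\hat p(\kappa)e^{i\kappa\cdot x}$ for $|\kappa|\le n$. Then
$$\mathsf G=\sum_{|\kappa|\le n}|\hat p(\kappa)|^2\,\kappa\otimes\kappa.$$
By compactness, $\mathsf G$ is uniformly positive definite along the trajectories for large $n$. Replace $\mathsf G^{-1}$ by a smooth function of $\mathsf G$ that agrees with it near these values.

The proof of Proposition 3.3 now applies unchanged. It gives $b_0=b$ near the trajectories, and $A$ is convolutional. Consequently, Lemmas 4.2 and 4.3 hold for convolutional feedbacks along nondegenerate trajectories, with $J_\sigma$ a convolution.

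*Step 2: protecting the maximum.* Steps 1 and 2 of the proof of Theorem 5.1, with $T=0$, approximate $F$ on $\mathcal K_0$ by an attention operator. By the proof of Proposition 4.4, that operator is approximated by $R_t\circ G_\delta$ with small $t$ and $\delta$.

Construct $G_\delta$ with all cubes and isotopies compactly supported in the connected manifold $M\setminus\{0\}$. Then $G_\delta$ is the final map of a transport equation whose drift $b$ vanishes on a ball $B(0,2R)$. Inside $b$, replace $p$ by a Fejér mean of high degree. By Lemma 3.2 this changes the final map arbitrarily little.

For a continuous path $g(s)$ with $|g|\le r<R$, conjugate the feedback $b(s,\cdot)$ by the translation through $g(s)$. These systems form a tame family. For small $r$, Lemma 3.2 shows that their solutions from $\mathcal K_0$ exist, stay in a moderate set and are as close as we wish to those for $g=0$. Fix such an $r$.

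Every state of these solutions has the form $P\circ\phi$, where $P\in\mathcal K_0$ and the diffeomorphism $\phi$ fixes $B(0,R)$ pointwise. So the corresponding functions $p_1$ are uniformly Lipschitz and have their maximum at $0$, with a uniform gap outside any given neighborhood of $0$.

*Step 3: reading off the origin.* Let $\tilde p_1$ be a Fejér mean of $p_1$, and define $\hat g(w)\in M$ by
$$\hat g_j(w)=\arg\int_Me^{q\tilde p_1(y)}e^{iy_j}\,dy,\qquad j=1,\dots,d.$$
Choose the degree of the mean large, and then $q$ large. For all the states of Step 2, these integrals are then bounded away from zero, and $|\hat g(w)|\le r/2$.

Now use the feedback $g=\hat g(w)$, multiplying the drift by a cutoff that vanishes where one of the integrals is close to zero in modulus. The resulting drift is convolutional.

As long as the cutoff equals one and $|\hat g(w_s)|\le r$, its solution is one of those of Step 2. Both conditions then hold with room to spare, so by continuity they hold throughout. Thus $G_\delta$ is approximated by a convolutional transport along nondegenerate states. Step 1 and composition with $R_t$ complete the proof. ∎

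## 6 Sharpness

Above the exponent $1/2$, a small change of the metric has only a small effect.

**Proposition 6.1 (rigidity above one half).** *Let $1/2<\gamma<1$. Suppose that the solution $\bar w$ of (2.3) with $h_t=h_0$ and initial state $P$ exists on $[0,T]$. There are $C,\eta_0>0$ such that every smooth solution $w$ starting at $P$, with metrics satisfying $\sup_t\|A_t-I\|_{C^\gamma}\le\eta\le\eta_0$, obeys*
$$\sup_{t\le T}\|w_t-\bar w_t\|_{C^{1,\gamma}}\le C\eta.$$

*Proof.* We use two standard estimates in the Hölder-Zygmund spaces $\mathcal C^s(M)$. The first is the product estimate
$$\|uv\|_{\mathcal C^{\gamma-1}}\le C\|u\|_{\mathcal C^\gamma}\|v\|_{\mathcal C^{\gamma-1}},$$
valid because $2\gamma-1>0$ [BCD11, Section 2.8]. The second is the smoothing estimate
$$\|e^{t\Delta}v\|_{\mathcal C^{s+\sigma}}\le Ct^{-\sigma/2}\|v\|_{\mathcal C^s}\qquad(\sigma\ge0,\ 0<t\le T),$$
see [Tay11, Ch. 13, §8 and Ch. 15, §1]. It implies
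$$\Big\|\int_0^te^{(t-s)\Delta}g_s\,ds\Big\|_{\mathcal C^{\gamma+1}}\le C\sup_s\|g_s\|_{\mathcal C^{\gamma-1}}.\tag{6.1}$$
To see this, split the integral at $t-s=\ell^2$. The two parts are $O(\ell)$ in $\mathcal C^\gamma$ and $O(\ell^{-1})$ in $\mathcal C^{\gamma+2}$, and real interpolation gives (6.1).

The difference $u=w-\bar w$ satisfies $(\partial_t-\Delta)u=g+\mathcal N_0(w)-\mathcal N_0(\bar w)$, where
$$\begin{aligned}\mathcal N_0(w)&=2\beta\langle\nabla\log p_0,\nabla w\rangle+f(w),\\ g&=\operatorname{div}((A-I)\nabla w)+\langle\nabla\log\rho,A\nabla w\rangle+2\beta\langle(A-I)\nabla\log p_0,\nabla w\rangle.\end{aligned}$$
Suppose that $\|u\|_{\mathcal C^{\gamma+1}}$ stays below a small fixed constant. Since $\|\nabla\log\rho\|_{\mathcal C^{\gamma-1}}\le C\eta$, the product estimate gives $\|g\|_{\mathcal C^{\gamma-1}}\le C\eta$. Also $\|\mathcal N_0(w)-\mathcal N_0(\bar w)\|_\infty\le C\|u\|_{C^1}$. Therefore
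$$\|u_t\|_{\mathcal C^{\gamma+1}}\le C\eta+C\int_0^t(t-s)^{-(1+\gamma)/2}\|u_s\|_{\mathcal C^{\gamma+1}}\,ds.$$
The singular Gronwall inequality gives $\|u_t\|_{\mathcal C^{\gamma+1}}\le C\eta$. For small $\eta_0$, a continuity argument extends this bound to $[0,T]$. ∎

By Lemma 3.2, the hypothesis holds for every $P$ close to a constant. If such a $P$ is nonconstant, the constant targets $\Phi_T(P(y))$, $y\in M$, all satisfy (a). For small $\eta$ they cannot all lie within $C\eta$ of $\bar w_T$. Hence *Theorem 5.1 is false for every exponent larger than $1/2$ in (2.5).*

**Remark 6.2 (the other ingredients are necessary).** Let $c=2$ and $m=0$, and let $P$ be nonconstant. The increasing function $u=\int_0^wp_0^{2\beta}\,dw$ of the state solves $\partial_tu=\Delta_{h_t}u$. Universality fails under each of the following restrictions.

1. *Fixed volume, $\rho=1$.* This is the divergence form of [Wei98]. The integral $\int u$ is conserved, so the constant $\max P$ cannot be approached.
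2. *Conformal metrics in dimension two.* Here $\partial_tu=a\Delta u$ with $a>0$, so $\int|\nabla u|^2$ does not increase. By lower semicontinuity, rapidly oscillating targets cannot be approached.
3. *Time-independent metrics satisfying (2.5).* The integral $\int u\rho$ is conserved and $\rho$ lies between fixed positive constants. This again excludes $\max P$.
4. *Dimension one.* The total variation of $u$ does not increase.

## 7 Conclusion

### 7.1 Summary

**Expressivity.** The maximum principle is the only restriction on what sigma flows can approximate. One bank of local filters and a pointwise map suffice to predict the metric, even for nonlocal prediction tasks.

**Mechanism.** Joint oscillations of volume and anisotropy act as a drift. Drifts rearrange the data, diffusion averages them, and frequent refreshing stores them. This works in arbitrarily small Hölder neighborhoods of a fixed metric exactly up to the exponent $1/2$.

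### 7.2 Further Work

The results concern approximation in the continuum. They give no bounds on network size, grid resolution or training cost, and they assert existence of the constructed flows only near the given class of inputs. The metrics depend explicitly and rapidly on time, so the constant-metric experiment of [CBP+24, Section 5.6] is not covered. We have not determined whether Theorem 5.5 extends to small kernels and prescribed integration times.

## References

[AC09] A. Agrachev and M. Caponigro, *Controllability on the group of diffeomorphisms*, Ann. Inst. H. Poincaré C 26 (2009).

[AGLM93] L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Ration. Mech. Anal. 123 (1993).

[AN00] S.-I. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS, 2000.

[AS05] A. Agrachev and A. Sarychev, *Navier-Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech. 7 (2005).

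[BCD11] H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.

[BP24] K. Beauchard and E. Pozzoli, *Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms*, preprint (2024).

[CBP+24] J. Cassel, B. Boll, S. Petra, P. Albers, and C. Schnörr, *Sigma flows for image and data labeling and learning structured prediction*, arXiv:2408.15946.

[CHT26] S. Chen, J. He, and X.-C. Tai, *Neural flow operators can approximate any operator: abstract frameworks and universal approximations*, arXiv:2605.22557.

[CS17] G. Chen and M. Safonov, *On second order elliptic and parabolic equations of mixed type*, J. Funct. Anal. 272 (2017).

[DPU24] A. Duca, E. Pozzoli, and C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521.

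[FS26] P. Fröhling and C. Schnörr, *Controlled binary assignment flows*, arXiv:2611.12668.

[GRR24] B. Geshkovski, P. Rigollet, and D. Ruiz-Balet, *Measure-to-measure interpolation using Transformers*, arXiv:2411.04551.

[HK16] R. Huang and T. Kumagai, *Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances*, Electron. Commun. Probab. 21 (2016).

[Hor91] K. Hornik, *Approximation capabilities of multilayer feedforward networks*, Neural Networks 4 (1991).

[Kec95] A. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[LLS23] Q. Li, T. Lin, and Z. Shen, *Deep learning via dynamical systems: an approximation perspective*, J. Eur. Math. Soc. 25 (2023).

[LM60] J.-L. Lions and B. Malgrange, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand. 8 (1960).

[MV94] P. Michor and C. Vizman, *n-transitivity of certain diffeomorphism groups*, Acta Math. Univ. Comenianae 63 (1994).

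[Nas54] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).

[SL91] H. Sussmann and W. Liu, *Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories*, Proc. 30th IEEE Conf. Decision and Control, 1991.

[Tay11] M. Taylor, *Partial Differential Equations III*, 2nd ed., Springer, 2011.

[Wbg75] H. Weinberger, *Invariant sets for weakly coupled parabolic and elliptic systems*, Rend. Mat. 8 (1975).

[Wei98] J. Weickert, *Anisotropic Diffusion in Image Processing*, Teubner, 1998.
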